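# How to Perturb and How to Smooth: Tolerant Robust Learning and the Funk Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Ashtiani, Pathak and Urner showed that a PAC-learner can be made adversarially robust, with tolerance $\gamma$, by adding uniform noise to its training points and smoothing its output by a majority vote. In a $d$-dimensional normed space this multiplies the sample size by about $(1+1/\gamma)^d$. We ask how small this overhead can be made by choosing the best noise and the best smoothing rule.

For $\ell_\infty$ perturbations, no choice of noise and voting weights brings the exponent of $1/\gamma$ below $d-\lceil\log_2 d\rceil$ when $d\ge3$. A different smoothing rule has overhead only $O(\log(2/\gamma))^d$.

Our main result covers every norm. Up to a factor $2^{O(d)}$ that does not depend on $\gamma$, the optimal overhead is the volume of the smaller perturbation ball in the Funk geometry of the larger one. It follows that dual norms cost the same, and that the Euclidean norm is the most expensive, with exponent $(d-1)/2$. For polytopal norms and additive noise we find the exact asymptotics, which depend only on the dimension and the number of flags of the unit ball.

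## 1 Introduction

An accurate classifier can often be fooled by tiny changes to its input (Szegedy et al., 2014). One of the simplest defences is to add noise to the training points, train as usual, and smooth the result. Its appeal is that the training algorithm is a black box: nobody has to search for adversarial examples or minimize a robust loss.

Ashtiani, Pathak and Urner (2023) gave this defence a PAC guarantee. In their *tolerant* model the output must withstand perturbations of radius $r$, and it is compared with hypotheses that withstand radius $(1+\gamma)r$. Their algorithm, TPaS, moves each training point uniformly within the larger ball and calls a non-robust learner once. It then takes a majority vote over a ball of radius $\gamma r$. In $\mathbb R^d$ the learner must be run at an accuracy about $(1+1/\gamma)^d$ times finer than the one desired. We call this factor the *overhead*, and we ask for its optimal value.

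**The price of a small tolerance.** The tolerant model is closest to ordinary robust learning when $\gamma$ is small. The overhead $\gamma^{-d}$ then looks unavoidable. A ball contains that many disjoint balls of radius $\gamma r$, and an error could hide in any of them. We show that this intuition is wrong for every norm.

**The shape of the ball.** A smoothing rule can repair most errors. It is helpless only when the same classifier looks almost correct for two nearby examples with opposite labels. So the noise has to reach the intersections of pairs of balls, and these depend on the shape of the ball. The doubling dimension does not distinguish a cube from a Euclidean ball, but their overheads turn out to be exponentially different functions of $\log(1/\gamma)$.

## 2 Our results

We begin with $\ell_\infty$, where the noise and the smoothing rule must be changed together.

**Theorem 2.1** (Informal version of Theorems 5.1 and 5.2). *For $\ell_\infty$ perturbations in dimension $d\ge3$, uniform noise has overhead at least $(1+1/\gamma)^d$ with any smoothing rule. A weighted majority vote has overhead $\Omega_d(\gamma^{-(d-\lceil\log_2d\rceil)})$ with any noise. An explicit scheme has overhead $(2\lceil\log_2(1/\gamma)\rceil+5)^d$.*

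For a general norm with unit ball $K$, put $V=(1+\gamma)K$ and
$$F(K,\gamma)=d!\int_K |(V-z)^\circ|\,dz,$$
where $^\circ$ denotes the polar body and $|\cdot|$ the volume. Up to normalization, this is the Holmes–Thompson volume of $K$ in the Funk geometry of $V$.

**Theorem 2.2** (Informal version of Theorems 6.2 and 6.7). *For every norm and every $\gamma\le1$, the optimal overhead is within a factor $2^{O(d)}$ of $F(K,\gamma)$. The upper bound also bounds the number of evaluations of the learned hypothesis per prediction. The lower bound holds for every method that augments the data inside the larger balls and calls a black-box learner once.*

For $d\ge2$ this gives the following values, up to factors $2^{O(d)}$.

| Norm | TPaS bound | Optimal overhead |
|---|---|---|
| $\ell_\infty$ or $\ell_1$ | $\gamma^{-d}$ | $\log^d(2/\gamma)$ |
| $\ell_2$ | $\gamma^{-d}$ | $\gamma^{-(d-1)/2}$ |
| any | $\gamma^{-d}$ | at most $\gamma^{-(d-1)/2}$ |

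For polytopes we remove the factor $2^{O(d)}$. A *flag* is a chain of faces with one face of each dimension $0,\dots,d-1$.

**Theorem 2.3** (Informal version of Theorem 7.1). *If $K$ is a polytope, the optimal overhead with additive noise is asymptotic to $c_d\,\mathrm{Fl}(K)\ln^d(1/\gamma)$ as $\gamma\to0$. Here $\mathrm{Fl}(K)$ is the number of flags and $c_d$ is explicit. Noise that depends on the training point saves at most a factor of two.*

## 3 Related work

Montasser, Hanneke and Srebro (2019) proved that VC classes are robustly learnable. The tolerant model was developed further by Bhattacharjee et al. (2023) and Ashtiani, Pathak and Urner (2025). Montasser (2026) and Hanneke and Shaeiri (2026) recently obtained the optimal VC sample complexity, even without tolerance. Their learners call a *robust* empirical risk minimizer. Our question concerns the cost of working with a non-robust learner.

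Multi-call reductions to non-robust learning are known for finite perturbation sets (Feige, Mansour and Schapire, 2015; Montasser, Hanneke and Srebro, 2020). With tolerance, a ball can be replaced by a grid with at least about $\gamma^{-d}$ points (Ashtiani, Pathak and Urner, 2025). Our construction replaces it by $2^{O(d)}F(K,\gamma)$ points.

The choice of noise has been studied for *certification* (Cohen, Rosenfeld and Kolter, 2019; Yang et al., 2020; Blum et al., 2020). There the aim is to prove that a prediction is locally constant. Rajput et al. (2019) bound the augmentation needed to force a margin when no smoothing follows.

Our upper bound uses packings of Macbeath regions, a technique going back to Ewald, Larman and Rogers (1970). Their link to Hilbert geometry appears in Abdelkader and Mount (2018) and Vernicos and Walsh (2021). The two rates in our table also occur as covering numbers in work on the closest vector problem (Eisenbrand, Hähnle and Niemeier, 2011; Arya, da Fonseca and Mount, 2023). Giving points small sets that intersect pairwise is the idea behind hub labels (Cohen et al., 2003). Decoding by searching for a confidently labelled neighbour resembles Tramèr (2022). The properties of Funk volume that we use are due to Faifman (2024) and Faifman, Vernicos and Walsh (2023).

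Our lower bound uses a version of Hilbert's inequality for convex bodies. Bampouras and Perfekt (2026) study inequalities of this kind, and we make no claim to the qualitative statement. We need an explicit constant, which we obtain by adapting the contour argument of Fejér and Riesz (1921). To our knowledge, Funk volume has not previously been connected with robust learning.

## 4 Notations and setup

The domain is $\mathbb R^d$ with a norm whose closed unit ball is $K$. The labels are $0$ and $1$. We rescale so that $r=1$, assume $0<\gamma\le1$, and put $V=(1+\gamma)K$. The actual and reference perturbation sets are $\mathcal U(x)=x+K$ and $\mathcal V(x)=x+V$. We write $\#$ for cardinality, and we assume that hypotheses and algorithms are measurable.

The adversarial loss is $\ell^{\mathcal U}(h,x,y)=\mathbf 1[\exists z\in\mathcal U(x):h(z)\ne y]$. Its expectation under a distribution $P$ is $\mathcal L_P^{\mathcal U}(h)$. We call $P$ *tolerantly realizable* by a class $\mathcal H$ if $\inf_{h\in\mathcal H}\mathcal L_P^{\mathcal V}(h)=0$.

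### 4.1 Perturb-and-smooth schemes

**Definition 4.1** (Scheme and overhead). A *scheme* consists of a probability measure $Q_x$ on $x+V$ for each $x$, and a map $h\mapsto\bar h$ on classifiers. It has *overhead* $\Lambda$ if
$$\ell^{\mathcal U}(\bar h,x,y)\le\Lambda\cdot Q_x(h\ne y)\qquad\text{for all }h,x,y.\tag{1}$$
It is *additive* if $Q_x$ is the translate by $x$ of a single measure $Q$ that is symmetric about the origin. We write $\Lambda(K,\gamma)$ for the infimum of the overheads of all schemes, and $\Lambda_+(K,\gamma)$ for the infimum over additive schemes.

The overhead plays the role of $1/\beta$ in Property 1 of Ashtiani, Pathak and Urner (2023). TPaS is additive and has overhead $3(1+1/\gamma)^d$. Their analysis extends to any scheme.

**Lemma 4.2.** *Let $\mathcal A$ PAC-learn $\mathcal H$ in the realizable setting with $m_{\mathcal A}(\varepsilon,\delta)$ samples, and fix a scheme with overhead $\Lambda$. Draw $m_{\mathcal A}(\varepsilon/\Lambda,\delta)$ examples from a tolerantly realizable $P$, replace each $x_i$ by a draw from $Q_{x_i}$, and run $\mathcal A$ to get $h$. Then $\mathcal L_P^{\mathcal U}(\bar h)\le\varepsilon$ with probability at least $1-\delta$.*

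*Proof.* The perturbed distribution is realizable. So with probability at least $1-\delta$ we have $\mathbb E_{(x,y)\sim P}\,Q_x(h\ne y)\le\varepsilon/\Lambda$. Take expectations in (1). ∎

### 4.2 Funk volume

Let $\sigma_V(\xi)=\max_{u\in V}\langle u,\xi\rangle$. For $z$ in the interior of $V$ define
$$\varphi(z)=\int_{\mathbb R^d}e^{\langle z,\xi\rangle-\sigma_V(\xi)}\,d\xi=d!\,|(V-z)^\circ|,\qquad A(z)=(V-z)\cap(V+z).$$
Then $F=F(K,\gamma)=\int_K\varphi$.

The convex body $A(z)$ is symmetric about the origin. The reference balls of $c-z$ and $c+z$ intersect in $c+A(z)$. The set $z+A(z)=V\cap(2z-V)$ is called the *Macbeath region* of $V$ at $z$. The following standard facts are proved in Appendix A.

**Lemma 4.3.** *Let $z$ be interior to $V$, let $0\le t<1$, and let $z'\in z+tA(z)$. Then*

1. *$(1-t)A(z)\subseteq A(z')\subseteq(1+t)A(z)$ and $\varphi(z')\ge(1+t)^{-d}\varphi(z)$;*
2. *$(\pi/2)^d\le\varphi(z)\,|A(z)|\le(2\pi)^d$.*

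## 5 The perturb-and-smooth approach for $\ell_\infty$ perturbations

In this section $K=[-1,1]^d$. We first show that keeping either ingredient of TPaS keeps nearly all of its overhead.

**Theorem 5.1.** *Consider a scheme with overhead $\Lambda$.*

1. *If every $Q_x$ is uniform on $x+V$, then $\Lambda\ge(1+1/\gamma)^d$.*
2. *Let $d\ge3$ and $t=\lceil\log_2d\rceil$. If $\bar h(z)=\mathbf 1[\mathbb E_{w\sim\mu}h(z+w)\ge1/2]$ for some probability measure $\mu$, then $\Lambda\ge\binom dt^{-1}\gamma^{-(d-t)}$.*

*Proof.* For part 1, let $x=(1,\dots,1)$ and let $h$ be the indicator of $x+V$. Inequality (1) at $(x,1)$ gives $\bar h(0)=1$. Inequality (1) at $(-x,0)$ then gives $1\le\Lambda(\gamma/(1+\gamma))^d$.

For part 2 and $a\in K$, let $E_a$ be the set of points $u$ with $|u_i-a_i|\le\gamma$ for at least $d-t$ coordinates $i$. For uniform $a$, any fixed point lies in $E_a$ with probability at most $\binom dt\gamma^{d-t}$. So we can fix $a$ with $Q_0(E_a)\le\binom dt\gamma^{d-t}$.

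Suppose the claimed bound fails, and let $h$ be zero exactly on $V\setminus E_a$. By (1), $\bar h=0$ on $K$. That is,
$$\mu\{w:z+w\in V\setminus E_a\}>1/2\qquad\text{for all }z\in K.\tag{2}$$
Let $k=k(w)$ be the number of coordinates with $|w_i|>\gamma$. We average (2) over two random choices of $z$.

First let $z$ be a uniform vertex of $K$. Then $z+w\in V$ with probability at most $2^{-k}$.

Next let $z$ be obtained from $a$ by replacing a uniformly chosen coordinate with a uniform sign. Then $z+w\notin V$ with probability at least $k/(2d)$. Moreover, if $k<t$, then $z+w\in E_a$ always.

Adding the two averages gives
$$\mathbb E_{w\sim\mu}\Big[2^{-k}+\mathbf 1[k\ge t]\Big(1-\frac k{2d}\Big)\Big]>1.$$
But $k2^k\ge2d$ for $k\ge t$, so the integrand never exceeds $1$. This is a contradiction. ∎

**Coarse-to-fine smoothing.** Let $J=\lceil\log_2(1/\gamma)\rceil$. For $z\in\mathbb R$ and $0\le j\le J$, let $[a_j,b_j)$ be the dyadic interval of length $2^{-j}$ containing $z$. In one dimension, set $\bar h(z)=h(a_j)$ for the smallest $j$ with $h(a_j)=h(b_j)$. If there is no such $j$, set $\bar h(z)=0$. In $d$ dimensions, apply this operation along each coordinate in turn.

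**Theorem 5.2.** *With suitable noise, coarse-to-fine smoothing has overhead $(2J+5)^d$. Each prediction uses at most $(2J+2)^d$ evaluations of $h$.*

*Proof.* Let $d=1$ and $I=x+V$. Consider the closed dyadic intervals of levels $0,\dots,J$ contained in $I$, and let $\mathcal C(x)$ be the set of endpoints of the maximal ones. The maximal intervals tile a subinterval of $I$. At most four have level $0$, and at most two have any other given level. Hence $\#\mathcal C(x)\le2J+5$.

Suppose $h=y$ on $\mathcal C(x)$, and let $|z-x|\le1$. Since $[a_J,b_J]\subseteq I$, there is a first level $j^*$ with $[a_{j^*},b_{j^*}]\subseteq I$. Both endpoints of this interval lie in $\mathcal C(x)$.

For $j<j^*$, exactly one endpoint of $[a_j,b_j]$ lies in $I$, say $a_j$. The level-$J$ interval starting at $a_j$ is then contained in $I$. The maximal interval containing it lies inside $[a_j,b_j]$, so $a_j\in\mathcal C(x)$. Thus the rule stops by level $j^*$, and it outputs $y$ wherever it stops.

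In dimension $d$, suppose $h=y$ on $\prod_i\mathcal C(x_i)$. Smoothing along coordinate $i$ replaces the $i$-th factor of this product by $[x_i-1,x_i+1]$. So $\bar h=y$ on $x+K$, and uniform noise on the product satisfies (1). Each of the $d$ stages reads at most $2J+2$ values of the previous stage. ∎

**Integer inputs need no tolerance.** Let the domain be $\mathbb Z^d$ and let the radius be a positive integer $r$. Extend hypotheses to $\mathbb R^d$ by rounding, and take $\gamma=1/(3r)$. Rounding maps the reference ball into the actual one. Theorem 5.2 therefore gives ordinary realizable robust learning with overhead $O(\log 2r)^d$, although a ball has $(2r+1)^d$ points. In fixed dimension, this reduction is polynomial in the bit length of $r$.

## 6 Optimal guarantees for every norm through Funk volume

For a general norm, Macbeath regions take the place of dyadic intervals. The next lemma is proved in Appendix B.

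**Lemma 6.1.** *There are $N\le8^dF$ points $b_1,\dots,b_N\in K$ with the following property, where $A_j=A(b_j)$. For every $b\in K$ there is a $j$ with $b\in b_j+\frac12A_j$ and $A(b)\subseteq\frac32A_j$.*

Let $G_j\subseteq\mathbb R^d$ be a maximal set of points whose pairwise distances exceed $1/2$ in the norm with unit ball $A_j$. By maximality, $G_j+\frac12A_j=\mathbb R^d$. By comparing volumes, a translate of $tA_j$ contains at most $(4t+1)^d$ points of $G_j$. Define
$$\mathcal C(x)=\bigcup_j\bigcup_{\pm}G_j\cap(x\pm b_j+A_j),\qquad\mathcal W(z)=\bigcup_jG_j\cap(z+2A_j).$$
Then $\mathcal C(x)\subseteq x+V$. Also $\#\mathcal C(x)\le2\cdot5^dN$ and $\#\mathcal W(z)\le9^dN$, and both bounds are at most $80^dF$.

> **Algorithm 1**
>
> **Input:** examples $(x_1,y_1),\dots,(x_m,y_m)$ and a PAC-learner $\mathcal A$.
>
> 1. Replace each $x_i$ by a uniform point of $\mathcal C(x_i)$.
> 2. Run $\mathcal A$ on the result to get $h$.
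>
> **Output:** $\bar h$, where $\bar h(z)=1$ if and only if some $x'\in z+K$ has $h=1$ on all of $\mathcal C(x')\cap\mathcal W(z)$.

Our main theorem says that this scheme is optimal up to $2^{O(d)}$.

**Theorem 6.2.** *For every norm on $\mathbb R^d$ and every $0<\gamma\le1$,*
$$\frac{F(K,\gamma)}{4(2\pi)^d}\le\Lambda(K,\gamma)\le80^dF(K,\gamma).$$
*Algorithm 1 achieves the upper bound, with at most $80^dF(K,\gamma)$ evaluations of $h$ per prediction.*

For the lower bound, consider two intersecting balls with opposite labels. A classifier is wrong for one of them at every common point. We will divide these errors between the balls so that neither centre reveals where its errors lie.

**Definition 6.3** (Splitting). A *splitting of weight $p$* consists of a probability measure $\nu$ on $K$ and a measurable family of sets $E_z$, defined for $\nu$-almost every $z$, such that
$$E_z\cup(2z-E_z)=z+A(z),\qquad\nu\{z:u\in E_z\}\le p\quad\text{for every }u\in V.$$

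Given a splitting, let $g_{c,z}$ be the classifier that is zero exactly on $(c-z)+(V\setminus E_z)$. Inside the respective reference balls,
$$g_{c,z}\text{ errs for }(c-z,0)\text{ only on }(c-z)+E_z,\quad\text{and for }(c+z,1)\text{ only on }(c+z)-E_z.\tag{3}$$
The first claim is immediate. For the second, write an error as $w=c-z+u$ with $u\in V\setminus E_z$. Then $2z-u=c+z-w$ lies in $V$. So $u\in z+A(z)$, and hence $2z-u\in E_z$.

**Lemma 6.4.** *If there is a splitting of weight $p$, then $\Lambda(K,\gamma)\ge1/(2p)$ and $\Lambda_+(K,\gamma)\ge1/p$.*

*Proof.* The point $c$ is an admissible perturbation of both $c-z$ and $c+z$. So the smoothed version of $g_{c,z}$ has loss $1$ on one of the two examples in (3). For a scheme with overhead $\Lambda$, this gives
$$\max\big\{Q_{c-z}(c-z+E_z),\ Q_{c+z}(c+z-E_z)\big\}\ge1/\Lambda.$$
By Fubini's theorem, $\int Q_x(x\pm E_z)\,d\nu(z)\le p$ for each fixed $x$.

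For an additive scheme both terms in the maximum equal $Q(E_z)$, so $1/\Lambda\le p$.

For a general scheme, bound the maximum by the sum. Average over $z\sim\nu$ and over $c$ uniform in $tK$. The substitution $x=c\mp z\in(t+1)K$ bounds the average of each term by $(1+1/t)^dp$. Let $t\to\infty$. ∎

The analytic input is the following form of Hilbert's inequality.

**Lemma 6.5.** *For every nonnegative $f\in L^2(V)$,*
$$2^{-d}\iint f(u)f(u')\,\varphi\Big(\frac{u+u'}2\Big)\,du\,du'\le(2\pi)^d\|f\|_2^2.$$

*Proof.* For a unit vector $\theta$ put
$$\Gamma_\theta(\lambda)=\int_Vf(u)\,e^{\lambda(\langle u,\theta\rangle-\sigma_V(\theta))}\,du.$$
Insert the definition of $\varphi$ into the left side of the lemma and substitute $\xi=2t\theta$. By Tonelli's theorem, the left side equals
$$\int_{S^{d-1}}\int_0^\infty\Gamma_\theta(t)^2\,t^{d-1}\,dt\,d\theta.$$

The function $\Gamma_\theta$ is entire, and it is bounded by $\|f\|_1$ when $\operatorname{Re}\lambda\ge0$. For $\eta>0$, the function $\lambda^{d-1}\Gamma_\theta(\lambda)^2(1+\eta\lambda)^{-d-1}$ is therefore holomorphic and $O(|\lambda|^{-2})$ on the closed first quadrant. By Cauchy's theorem, its integrals along the positive real and imaginary axes agree. Hence
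$$\int_0^\infty\frac{\Gamma_\theta(t)^2\,t^{d-1}}{(1+\eta t)^{d+1}}\,dt\le\int_0^\infty|\Gamma_\theta(it)|^2\,t^{d-1}\,dt.$$
Here $|\Gamma_\theta(it)|=|\hat f(t\theta)|$, where $\hat f(\xi)=\int f(u)e^{i\langle u,\xi\rangle}du$. Let $\eta\downarrow0$ and integrate over $\theta$. By Plancherel's theorem, the right side becomes $\int|\hat f|^2=(2\pi)^d\|f\|_2^2$. ∎

**Lemma 6.6.** *There is a splitting of weight $2(2\pi)^d/F$.*

*Proof.* Extend functions on $V$ by zero, and define
$$Tf(u)=\int_K\varphi(z)f(2z-u)\,dz\qquad(u\in V).$$
The kernel of $T$ is $2^{-d}(\varphi\mathbf 1_K)((u+u')/2)$. It is symmetric, nonnegative and bounded. By Lemma 6.5, $T$ has norm at most $(2\pi)^d$ on $L^2(V)$.

Let $B=2(2\pi)^d$ and $\psi=\sum_{n\ge0}(T/B)^n\mathbf 1_V$. The series converges in $L^2$. It also converges at every point, because the kernel is bounded. Thus $1\le\psi<\infty$ and $T\psi\le B\psi$ everywhere on $V$.

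Let $\nu$ have density $\varphi/F$ on $K$, and put
$$E_z=\{u\in z+A(z):\psi(u)\le\psi(2z-u)\}.$$
This set and its reflection in $z$ cover $z+A(z)$. For every $u\in V$,
$$\nu\{z:u\in E_z\}\le\frac1F\int_K\varphi(z)\frac{\psi(2z-u)}{\psi(u)}\,dz=\frac{T\psi(u)}{F\psi(u)}\le\frac BF.\qquad∎$$

*Proof of Theorem 6.2.* The lower bound follows from Lemmas 6.4 and 6.6. For the upper bound we claim that
$$\mathcal C(x)\cap\mathcal C(x')\cap\mathcal W(z)\ne\emptyset\qquad\text{whenever }x,x'\in z+K.\tag{4}$$
Let $c=(x+x')/2$ and $b=(x'-x)/2\in K$. Take $j$ from Lemma 6.1, and take $w\in G_j\cap(c+\frac12A_j)$. Then
$$w-x=b+(w-c)\in b_j+A_j,\qquad w-x'=-b+(w-c)\in-b_j+A_j.$$
Since $z$ lies in both reference balls, $z-c\in A(b)\subseteq\frac32A_j$. So $w\in z+2A_j$, which proves (4).

Now suppose $h=y$ on $\mathcal C(x)$, and let $z\in x+K$. If $y=1$, the choice $x'=x$ shows that $\bar h(z)=1$. If $y=0$, then (4) rules out every $x'$, so $\bar h(z)=0$. Thus
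$$\ell^{\mathcal U}(\bar h,x,y)\le\ell^{\mathcal C}(h,x,y)\le\#\mathcal C(x)\cdot Q_x(h\ne y).\tag{5}$$
Finally, $\bar h(z)$ depends only on the values of $h$ on $\mathcal W(z)$. ∎

Inequality (1) is a worst-case condition over all classifiers, so one might hope to learn without it. The next theorem rules this out.

A *one-call learner* draws a sample of any fixed size. It chooses at most $n$ points from the reference balls of the examples, by any randomized rule, and labels each like its example. It passes these points to $\mathcal A$. Its output is an arbitrary function of the sample, its coins and the entire returned hypothesis. It has no other access to $\mathcal H$.

**Theorem 6.7.** *Let $v\ge1$ be an integer and let $\varepsilon\le1/8$. Consider a one-call learner with*
$$n\le\frac{F(K,\gamma)}{64(2\pi)^d}\cdot\frac v\varepsilon.$$
*There are a class $\mathcal H$ with $\#\mathcal H\le2^v$, an empirical risk minimizer $\mathcal A$ for $\mathcal H$, and a tolerantly realizable $P$ on which the output has $\mathcal U$-loss above $\varepsilon$ with probability more than $1/5$.*

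The proof is in Appendix C. For such a class, Lemma 4.2 shows that Algorithm 1 succeeds with $n=O(80^dF\cdot(v+\log(1/\delta))/\varepsilon)$.

Known facts about Funk and Hilbert volume, stated in Appendix A, now become facts about learning.

**Corollary 6.8.** *Let $d\ge2$. The first three statements hold up to factors $2^{O(d)}$, uniformly in the norm and in $\gamma\le1$.*

1. *A norm and its dual have the same optimal overhead.*
2. *For $\ell_\infty$ and $\ell_1$ the optimal overhead is $\ln^d(1+2/\gamma)$.*
3. *For $\ell_2$ it is $\gamma^{-(d-1)/2}$, and no norm has a larger one.*
4. *For a fixed norm and $\gamma\to0$, it is $\Omega(\log^d(1/\gamma))$. It is $O(\log^d(1/\gamma))$ if and only if $K$ is a polytope.*

*Proof.* Part 1 follows from Fact A.2. For the cube, $\varphi$ factors over the coordinates, which gives $F=(2\ln(1+2/\gamma))^d$. This and part 1 give part 2.

Put $\rho=\frac12\ln(1+2/\gamma)$, and let $\omega_d$ be the volume of the Euclidean unit ball $B$. Since $|(B-z)^\circ|=\omega_d(1-\|z\|_2^2)^{-(d+1)/2}$, polar coordinates give
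$$F(B,\gamma)=d\cdot d!\,\omega_d^2\int_0^\rho\sinh^{d-1}s\,ds.$$
This is within $2^{O(d)}$ of $\gamma^{-(d-1)/2}$. For general $K$, take the covering in Fact A.4. On each piece $c+D$ we have $A(z)\supseteq D$, so the piece contributes at most $(2\pi)^d$ to $F$ by Lemma 4.3. This proves part 3.

In the Hilbert geometry of $V$, the set $K$ is the ball of radius $\rho$ about the origin. The unit tangent ball at $z$ lies between $A(z)$ and $2A(z)$. By Lemma 4.3, $F$ equals the Hilbert volume of $K$ up to factors depending only on $d$. Part 4 now follows from Fact A.5. ∎

**Other uses of the sets $\mathcal C(x)$.** By (5), $\mathcal L_P^{\mathcal U}(\bar h)\le\mathcal L_P^{\mathcal C}(h)\le\mathcal L_P^{\mathcal V}(h)$ for every $h$ and $P$. So any robust learner for finite perturbation sets, realizable or agnostic, becomes a tolerant learner when it is run on $\mathcal C$ and its output is smoothed. Theorem 6.2 shows that, up to $2^{O(d)}$, no smaller sets have this property.

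## 7 Exact asymptotics for polytopes

Define
$$\kappa_d=\int_{(-1,1)^d}\frac{da}{\max\{\prod_i(1+a_i),\ \prod_i(1-a_i)\}}.$$
The maximum of two numbers is at least their geometric mean, so $\kappa_d\le\pi^d$.

**Theorem 7.1.** *If $K$ is a polytope, then as $\gamma\to0$,*
$$\Lambda_+(K,\gamma)=(1+o(1))\,\frac{2\,\mathrm{Fl}(K)}{\kappa_d\,d!}\,\ln^d(1/\gamma),\qquad\Lambda(K,\gamma)\ge\big(\tfrac12-o(1)\big)\Lambda_+(K,\gamma).$$

The proof is in Appendix D. Almost all of the Funk volume lies in disjoint sectors, one for each flag, in which the polytope looks like an orthant. In an orthant the best noise is uniform in logarithmic coordinates, and the upper and lower bounds reduce to the same integral.

On the line, $\kappa_1=2\ln2$, so the optimal additive overhead is asymptotic to $2\log_2(1/\gamma)$. Kalai's flag conjecture states that a symmetric polytope has at least $2^dd!$ flags (see Faifman, Vernicos and Walsh, 2023). By Theorem 7.1, it is equivalent to the statement that no polytopal norm has a smaller leading constant than $\ell_\infty$.

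**Discussion of the scope.** Our improvement concerns the dependence on $\gamma$. The upper bounds remain exponential in $d$. For general norms we count training points and evaluations of $h$, and not the time needed for the geometric computations. The lower bounds concern a single call to the learner. We do not know whether adaptive reductions, charged for every evaluation, can do substantially better for polytopes.

## A Standard results from convex geometry

**Fact A.1.** Every origin-symmetric convex body $A$ satisfies $\pi^d\le d!\,|A|\,|A^\circ|\le(2\pi)^d$. The lower bound is due to Kuperberg (2008), and the upper bound follows from the Blaschke–Santaló inequality. Every convex body $D$ containing the origin satisfies $|\mathrm{conv}(D\cup-D)|\le2^d|D|$ (Rogers and Shephard, 1958).

**Fact A.2** (Faifman, 2024; see Faifman, Vernicos and Walsh, 2023, Proposition 3.2). The Funk volume of $K$ in $V$ equals that of $V^\circ$ in $K^\circ$. In our notation, $F(K,\gamma)=F(K^\circ,\gamma)$.

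**Fact A.3** (Faifman, Vernicos and Walsh, 2023, Theorem 1.2). If $K$ is a polytope, then $F(K,\gamma)=(1+o(1))\,\mathrm{Fl}(K)\ln^d(1/\gamma)/d!$ as $\gamma\to0$.

**Fact A.4** (Arya, da Fonseca and Mount, 2023). For $d\ge2$ and $\gamma\le1$, the body $K$ can be covered by $2^{O(d)}\gamma^{-(d-1)/2}$ sets $c+D$, where each $D$ is an origin-symmetric convex body and $c+2D\subseteq V$.

**Fact A.5** (Vernicos, 2013). In a $d$-dimensional Hilbert geometry, the ball of radius $\rho$ about a fixed point has volume $\Omega(\rho^d)$ as $\rho\to\infty$. Its volume is $O(\rho^d)$ if and only if the domain is a polytope.

*Proof of Lemma 4.3.* The body $A(z)$ is the largest origin-symmetric subset of $V-z$. Since $z'+(1-t)A(z)\subseteq z+A(z)\subseteq V$, the first inclusion holds. Since $z-z'\in t(V-z)$, convexity gives $V-z'\subseteq(1+t)(V-z)$. This yields the second inclusion and the bound on $\varphi(z')$.

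For part 2, let $D=(V-z)^\circ$. Then $A(z)^\circ=\mathrm{conv}(D\cup-D)$. By Fact A.1, $2^{-d}|A(z)^\circ|\le|D|\le|A(z)^\circ|$. Multiply by $d!\,|A(z)|$ and apply Fact A.1 again. ∎

## B Proof of Lemma 6.1

For $b\in K$ let $D_b=(1-\frac\gamma{10})b+\frac1{10}A(b)$. Since $\gamma b\in\gamma K\subseteq A(b)$, we have $D_b\subseteq b+\frac15A(b)$. Also
$$D_b=\Big(1-\frac{1+\gamma}{10}\Big)b+\frac1{10}\big(b+A(b)\big)\subseteq\Big(1-\frac{1+\gamma}{10}\Big)K+\frac1{10}V=K.$$
By Lemma 4.3,
$$\int_{D_b}\varphi\ge10^{-d}\,(5/6)^d\,\varphi(b)\,|A(b)|\ge(\pi/24)^d\ge8^{-d}.$$
So any family of pairwise disjoint sets $b_j+\frac15A(b_j)$ with $b_j\in K$ has at most $8^dF$ members. Choose a maximal such family.

Given $b\in K$, maximality provides an index $j$ and a point $w$ in both $b+\frac15A(b)$ and $b_j+\frac15A_j$. By Lemma 4.3, $\frac45A(b)\subseteq A(w)\subseteq\frac65A_j$. Hence $A(b)\subseteq\frac32A_j$, and $b-b_j\in\frac3{10}A_j+\frac15A_j=\frac12A_j$. ∎

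## C Proof of Theorem 6.7

Take the splitting of weight $p=2(2\pi)^d/F$ from Lemma 6.6. Put $\theta=8\varepsilon$, so that $n\theta p\le v/4$. Let $m$ be the learner's sample size, and let $M$ and $t$ be large.

*A random instance.* Choose $M$ disjoint cells $o_s+(t+2)K$. For each cell $s$, draw the following independently:

- a uniform point $x_s\in o_s+tK$;
- a uniform label $y_s$;
- a vector $z_s\sim\nu$;
- a type $\tau_s$, equal to each of $1,\dots,v$ with probability $\theta/v$ and to $0$ otherwise.

Let $c_s=x_s+z_s$ if $y_s=0$, and $c_s=x_s-z_s$ if $y_s=1$. For $J\subseteq\{1,\dots,v\}$, define $h_J$ on cell $s$ to be the constant $y_s$ if $\tau_s\in J\cup\{0\}$, and to be $g_{c_s,z_s}$ otherwise. Outside the cells let $h_J=0$.

Let $\mathcal H$ consist of all the $h_J$, and let $P$ be uniform on the pairs $(x_s,y_s)$. The hypothesis $h_{\{1,\dots,v\}}$ has zero $\mathcal V$-loss. Let $\mathcal A$ return an empirical risk minimizer $h_J$ with $\#J$ as small as possible.

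*Few types are corrected.* On the augmented sample, $\mathcal A$ returns $h_{\hat J}$. Here $\hat J$ is the set of nonzero types of those cells in which $g_{c_s,z_s}$ misclassifies a submitted point. The submitted points are independent of all the pairs $(z_s,\tau_s)$. By (3), each point contributes a type with probability at most $\theta p$. Thus $\mathbb E\,\#\hat J\le v/4$.

*The other types cause errors.* Fix $s$. Condition on the indices of the sampled cells, assuming that $s$ is not among them. Condition also on the learner's coins and on the variables of all other cells. This determines $\hat J$.

With probability $\theta(1-\#\hat J/v)$ we have $\tau_s\notin\hat J\cup\{0\}$. The learner's output then depends on cell $s$ only through $(c_s,z_s)$.

Independently of $\tau_s$, both points $c_s\pm z_s$ lie in $o_s+tK$ with probability at least $(1-2/t)^d$. Given any such pair $(c_s,z_s)$, the label $y_s$ is uniform, because $x_s$ has the same density at the two points. So the output is wrong at $c_s\in\mathcal U(x_s)$ with conditional probability $1/2$.

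Let $Z$ be the fraction of cells that have nonzero type and on whose example the output has adversarial loss $1$. At least $M-m$ cells are not sampled, so
$$\mathbb EZ\ge\frac{3\theta}8\Big(1-\frac mM\Big)\Big(1-\frac2t\Big)^d.$$
The fraction $Z'$ of cells with nonzero type satisfies $Z\le Z'$ and $\mathbb E|Z'-\theta|\le M^{-1/2}$. Hence
$$\mathbb EZ\le\varepsilon+\theta\Pr[Z>\varepsilon]+M^{-1/2}.$$
It follows that $\Pr[Z>\varepsilon]\ge1/4-o(1)$ as $M,t\to\infty$. The $\mathcal U$-loss of the output is at least $Z$, so some fixed instance has the stated property. ∎

## D Proof of Theorem 7.1

Overheads do not change under rescaling, so we fix $V$ and let $K=V/(1+\gamma)$. Write $K_\tau=(1-\tau)V$. Then $K=K_\tau$ for $\tau=\gamma/(1+\gamma)$. Put
$$L=\ln(1/\tau),\qquad Z=\mathrm{Fl}(K)\,L^d/d!.$$

### D.1 Sectors

For each proper face $G$ of $V$, fix an affine function $\ell_G$ that is nonnegative on $V$ and whose zero set in $V$ is $G$. Normalize it by $\ell_G(0)=1$. Then $z\in K_\tau$ if and only if $\ell_G(z)\ge\tau$ for every facet $G$.

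For a flag $f=(f_0\subset\dots\subset f_{d-1})$, put $t_i=\ell_{f_i}$, $t_{-1}=1$ and $f_d=V$. Consider a combination $\ell=\sum_{j\ge i}\alpha_jt_j$ with $\alpha_i\ne0$. Its restriction to $f_{i+1}$ is $\alpha_it_i$, which is not identically zero. Hence $t_{-1},\dots,t_{d-1}$ form a basis of the affine functions. The same restriction shows that $\alpha_i>0$ if $\ell\ge0$ on $V$.

Define the *sector*
$$\Sigma_f(\delta)=\{z\in\mathbb R^d:0<t_i(z)\le\delta\,t_{i-1}(z)\text{ for }i=0,\dots,d-1\}.$$
On this sector, $\ell=(\alpha_i+O(\delta))\,t_i$. If $G\ne f_k$ is a face of dimension $k$, then $\ell_G$ does not vanish identically on $f_k$. So its leading index $i$ is less than $k$.

Consequently there is a $\delta_0>0$ such that, for every flag $f$,
$$0<t_k<\ell_G\quad\text{on }\Sigma_f(\delta_0),\text{ for every }k\text{ and every }k\text{-face }G\ne f_k.$$
It follows that the sectors $\Sigma_f(\delta_0)$ are pairwise disjoint and lie in $V$. Within a sector, $K_\tau$ is given by $t_{d-1}\ge\tau$.

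Let
$$\psi_f=\frac{|\det(\nabla t_0,\dots,\nabla t_{d-1})|}{t_0\cdots t_{d-1}}.$$
Then $\psi_f(z)\,dz$ is Lebesgue measure in the coordinates $\ln t_i$. For fixed $\delta\le\delta_0$ and large $L$, this gives
$$\int_{\Sigma_f(\delta)\cap K_\tau}\psi_f=\frac{(L-d\ln(1/\delta))^d}{d!}=(1+o(1))\frac{L^d}{d!}.\tag{6}$$

We also have $\varphi\ge\psi_f$ in the interior of $V$. To see this, restrict the integral defining $\varphi(z)$ to $\xi=-\sum_i\lambda_i\nabla t_i$ with all $\lambda_i\ge0$. There the exponent is at least $-\sum_i\lambda_it_i(z)$.

Fix $0<\eta<1/2$ and let $\delta=\delta_0\eta/2$. From the definition of a sector,
$$z\in\Sigma_f(\delta)\ \text{ and }\ \eta\le t_i(u)/t_i(z)\le2\text{ for all }i\quad\Longrightarrow\quad u\in\Sigma_f(\delta_0).\tag{7}$$

### D.2 The lower bounds

Let $\nu$ have density proportional to $\psi_f$ on each set $\Sigma_f(\delta)\cap K$, and zero elsewhere. By (6), the normalizing constant is $(1+o(1))Z$. For $z\in\Sigma_f(\delta)\cap K$ put
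$$E_z=\Big\{u\in z+A(z):\prod_it_i(u)\ge\prod_it_i(2z-u)\Big\}.$$
This set and its reflection in $z$ cover $z+A(z)$.

Fix $u\in V$ and a flag $f$. We bound the $\psi_f$-measure of those $z\in\Sigma_f(\delta)\cap K$ for which $u\in E_z$. If some $t_i(u)=0$, these $z$ lie in finitely many hyperplanes, so the measure is zero.

Otherwise, change variables from $z$ to $a$ by $t_i(u)=(1+a_i)\,t_i(z)$. Then
$$t_i(2z-u)=(1-a_i)\,t_i(z),\qquad\psi_f(z)\,dz=\frac{da}{\prod_i(1+a_i)}.$$
The condition $u\in E_z$ forces $a\in(-1,1]^d$ and $\prod_i(1+a_i)\ge\prod_i(1-a_i)$. By the symmetry $a\mapsto-a$, the integral over this region is $\kappa_d/2$.

Let $r(\eta)$ be the part of that integral where $\min_i(1+a_i)<\eta$. Since the integral is finite, $r(\eta)\to0$ as $\eta\to0$. By (7), the flag $f$ contributes at most $r(\eta)$ unless $u\in\Sigma_f(\delta_0)$. The latter holds for at most one flag.

We have therefore built a splitting of weight
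$$(1+o(1))\,\frac{\kappa_d/2+\mathrm{Fl}(K)\,r(\eta)}{Z}.$$
Apply Lemma 6.4, and let first $\gamma\to0$ and then $\eta\to0$. This gives
$$\Lambda_+(K,\gamma)\ge(1-o(1))\,2Z/\kappa_d,\qquad\Lambda(K,\gamma)\ge(1-o(1))\,Z/\kappa_d.$$

### D.3 The upper bound

Let $K'=K_{\eta\tau}$ and $R=K'\setminus\bigcup_f\Sigma_f(\delta/3)$. Define the even function
$$q=\varphi\cdot\big(\mathbf 1_{K'}+6^d\,\mathbf 1_{R\cup-R}\big).$$
By Fact A.3, $\int_{K'}\varphi=(1+o(1))Z$. By (6) and $\varphi\ge\psi_f$, the sectors account for $(1-o(1))Z$ of this. So $\int_R\varphi=o(Z)$, and $\int q=(1+o(1))Z$.

Let $\kappa(\eta)$ be the integral defining $\kappa_d$, restricted to $\max_i|a_i|\le(1-\eta)^2$. We claim that
$$\int\min\{q(z+w),\,q(z-w)\}\,dw\ge\kappa(\eta)\qquad\text{for all }z\in K.\tag{8}$$
Note first that $z+(1-\eta)A(z)\subseteq\eta z+(1-\eta)V\subseteq K'$.

Suppose $z\in\Sigma_f(\delta)$ for some $f$. Parametrize $w$ by $t_i(z+w)=(1+a_i)\,t_i(z)$. By (7), the symmetric box $\max_i|a_i|\le1-\eta$ lies in $A(z)$. So on the box $\max_i|a_i|\le(1-\eta)^2$, both points $z\pm w$ lie in $K'$, where $q\ge\psi_f$. Since $\psi_f(z\pm w)\,dw=da/\prod_i(1\pm a_i)$, we obtain (8).

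Suppose instead that $z$ lies in no $\Sigma_f(\delta)$, and let $w\in\frac12A(z)$. For every flag, $t_i(z\pm2w)\ge0$, and therefore $\frac12\le t_i(z\pm w)/t_i(z)\le\frac32$. So neither point $z\pm w$ lies in any $\Sigma_f(\delta/3)$, and both lie in $R$. By Lemma 4.3, the integral in (8) is at least
$$6^d\,(2/3)^d\,\varphi(z)\cdot2^{-d}|A(z)|\ge\pi^d\ge\kappa(\eta).$$
This proves (8).

Let $Q$ have density $q/\int q$, and put $\beta=\kappa(\eta)/\int q$. Apply (8) with $z=(x'-x)/2$. Since $q$ is even, every classifier $h$ satisfies
$$Q_x(h=1)+Q_{x'}(h=0)\ge\beta\qquad\text{whenever }x'-x\in2K.\tag{9}$$
Set $\bar h(z)=1$ if and only if some $x'\in z+K$ has $Q_{x'}(h=0)<\beta/2$. If $Q_x(h\ne y)<\beta/2$, then $\bar h=y$ on $x+K$. For $y=1$ this holds by definition, and for $y=0$ it follows from (9).

So this additive scheme has overhead $2/\beta=(1+o(1))\,2Z/\kappa(\eta)$. Letting first $\gamma\to0$ and then $\eta\to0$ completes the proof. ∎
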